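# Preference-constrained oriented trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Fleischer and Svitkina proved that a complete graph whose nodes have preference lists contains a preference-constrained matching of linear size. They deduced a lower bound of about $\log_3 m$ on the price of anarchy of local ordering policies for $m$ machines, assuming independence of irrelevant alternatives (IIA). We ask what survives when a node's ranking may depend on the set being ranked. The largest matching can shrink to two edges, but a related object, the *preference-constrained oriented tree*, still exists in linear size.

As a result, all deterministic non-preemptive local policies without idle time have price of anarchy at least $\lfloor\log_2 m\rfloor-5$, with or without IIA. This is tight up to an additive constant for restricted assignment, and for unrelated machines if the policies are told the optimal makespan. Without that information it is asymptotically tight within a factor of $1.223$. We also extend the trees to arbitrary costs. For unit jobs with two eligible machines, this shows that the best price of anarchy over all local mechanisms is $(\frac12+o(1))\ln m/\ln\ln m$.

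## 1 Introduction

Let $V$ be the node set of a complete graph, with $|V|=n$. We write $S+x$ for $S\cup\{x\}$ and $S-x$ for $S\setminus\{x\}$. A *menu* of a node $v$ is a non-empty set $S\subseteq V-v$. A *cost system* gives a value $c_v(x,S)\in\mathbb R\cup\{\infty\}$ for each node $v$, each menu $S$ of $v$, and each $x\in S$. It is a *ranking system* if every $c_v(\cdot,S)$ is a bijection from $S$ to $\{1,\dots,|S|\}$. We then call $c_v(x,S)$ the *position* of $x$ in $S$. A ranking system is *consistent* if each node ranks all of its menus according to one linear order.

An *oriented tree* is a rooted tree on a subset of $V$, with edges directed away from the root. Its *width* is the number of children of the root, and $\mathrm{Ch}(v)$ is the set of children of $v$. The tree is *valid* if every edge $(v,x)$ satisfies the *preference constraint*
$$c_v(x,\mathrm{Ch}(v))\ \le\ c_x(v,\mathrm{Ch}(x)+v).$$
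Think of nodes as machines and of edges as jobs placed on their tails. The constraint says that no job gains by moving to its head.

Fleischer and Svitkina [10] work with consistent rankings. They call a matching $\mu:A\to B$ between disjoint sets valid if each $a\in A$ ranks $\mu(a)$ first in the menu $A-a+\mu(a)$, and they show that one of size at least $n/3$ always exists. Applying this repeatedly inside $A$ yields a valid tree of width about $\log_3 n$. This tree is the bad equilibrium in their lower bound for scheduling.

Two questions arise. Is consistency needed? And does the base 3 belong to the scheduling problem, or only to the matchings? For matchings, both features are essential. Without consistency there may be no valid matching with three edges, and with it the iteration may stop after $\log_3 n$ rounds.

Our main structural theorem shows that neither feature matters for trees. Every ranking system on $n\ge64$ nodes has a valid tree of width $\lfloor\log_2 n\rfloor-5$, covering more than $n/64$ nodes. No ranking system has one of width above $\log_2 n$. For arbitrary cost systems, we show that the number of nodes needed to force width $K$ is $K^{(2+o(1))K}$.

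These theorems apply to coordination mechanisms for minimizing makespan on $m$ machines, defined in Section 4. An *ordering policy* is deterministic and uses neither preemption nor idle time. We show that every set of local ordering policies has price of anarchy at least $\lfloor\log_2 m\rfloor-5$. This removes the IIA assumption from the bound of [5, 10] and raises its leading constant from $0.63$ to $1$.

The bound holds even for policies that are told the optimal makespan. For such policies we prove an upper bound of $\log_2 m+5$ on unrelated machines. Without this information we prove $1.223\log_2 m+4$, and the exact leading constant remains open. As in [5], these two upper bounds hold for every pure equilibrium but do not assert that one exists.

Finally, we consider all local mechanisms, allowing preemption, delays and randomization. On unit jobs with two eligible machines, their optimal price of anarchy is $(\frac12+o(1))\ln m/\ln\ln m$. The mechanism attaining this always has pure equilibria. It differs from the Makespan policy only by delays of less than one time unit, and it asymptotically halves that policy's price of anarchy.

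### 1.1 Related work

Coordination mechanisms are due to Christodoulou, Koutsoupias and Nanavati [9]. Azar, Jain and Mirrokni [5] gave an upper bound of $2\log_2 m+4$ for ordering jobs by inefficiency, and stated the $\Omega(\log m)$ lower bound for IIA policies. Its proof was repaired in [10]; the journal version is [4]. For restricted assignment, the equilibria of a common job order are the outputs of the greedy online algorithm, whose ratio is at most $\lceil\log_2 m\rceil+1$ by Azar, Naor and Rom [6]. Our trees have the doubling shape familiar from their online lower bound. The difficulty here is that the adversary does not control the order of the jobs.

Using delays, Caragiannis [7] obtained price of anarchy $O(\log m/\log\log m)$; see also [8]. Abed and Huang [1] proved a matching lower bound by a Ramsey-type argument. It applies to deterministic mechanisms that are symmetric and satisfy IIA, and to randomized ones that are symmetric and unbiased. Theorem 4.2 needs none of these assumptions, and its constant is best possible for the instances it uses. The Makespan policy on restricted assignment is analyzed in [3, 11].

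Several of our tools have precedents. Discarding a few edges at each node in each round, to leave room for later extensions, is Rödl's method for monotone paths in edge-ordered graphs, as presented and developed by Milans [12]. That method discards the extreme edges of a fixed order. We have no fixed order and use a free-set argument instead. Our first two upper bounds refine the remaining-weight argument of [5] with exponential weights, as in online load balancing [2]. That asymmetric tie-breaking can improve load balancing was discovered by Vöcking [13] for randomized allocation.

## 2 Existence result and the algorithm

This section proves the following theorem.

**THEOREM 2.1.** *Let $K\ge1$. Every ranking system on $n\ge2^{K+5}$ nodes has a valid tree of width $K$ with exactly $2^K$ nodes. If $n\ge 2^{K+7}$, such a tree can be found in time polynomial in $n$, given an oracle that ranks menus.*

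No valid tree of this width is smaller.

**PROPOSITION 2.1.** *In a ranking system, every valid tree of width $K$ has at least $2^K$ nodes.*

*Proof.* By the preference constraint, the child of the root in position $i$ has at least $i-1$ children. Its subtree is valid, so by induction on depth it has at least $2^{i-1}$ nodes. The total is at least $1+\sum_{i=1}^K2^{i-1}=2^K$. □

The next two examples show that Theorem 2.1 cannot be obtained by iterating valid matchings.

**EXAMPLE 2.1.** Let $V=\{1,\dots,n\}$. If a menu of $a$ contains exactly one node smaller than $a$, then $a$ ranks that node first. Otherwise $a$ ranks the largest node of the menu first. Consider a matching $\mu:A\to B$ with $|A|\ge3$, and let $a$ be the second smallest node of $A$. In the menu $A-a+\mu(a)$, the first node is $\min A$ if $\mu(a)>a$, and $\max A$ if $\mu(a)<a$. So every valid matching has at most two edges.

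**EXAMPLE 2.2.** Let $V=\mathbb Z_3^r$. Node $a$ ranks the nodes $x$ by increasing value of the largest index $h$ with $x_h\ne a_h$. For equal $h$, it puts those with $x_h=a_h+1$ first. Remaining ties are broken by a fixed order, so the system is consistent.

An *$h$-block* is a maximal set of nodes that agree in all coordinates above $h$. Suppose $W$ has at most one node in each $(h-1)$-block. Given two nodes of $W$ in the same $h$-block, one is the other's first choice in $W$. So for a valid matching inside $W$, the set $A$ has at most one node in each $h$-block. The iteration therefore ends after at most $r=\log_3n$ rounds.

We use a standard lemma on free sets, here and in Section 3.

**LEMMA 2.1.** *Suppose each element $x$ of a finite set $X$ has a set $H(x)$ of size at most $s$. Then one can find in polynomial time a set $Y\subseteq X$ with $|Y|\ge|X|/(2s+1)$ such that $y\notin H(x)$ for all distinct $x,y\in Y$.*

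*Proof.* Join distinct $x,y\in X$ if $y\in H(x)$ or $x\in H(y)$. A subgraph on $t$ vertices has at most $st$ edges, so it has a vertex of degree at most $2s$. Repeatedly put such a vertex in $Y$ and delete it with its neighbors. □

The construction first prunes the complete graph and then grows a tree in what is left. For $1\le k\le K-1$, let
$$s_k=(k+1)2^{K-k}-1 .$$
We define undirected graphs $G_0\supseteq G_1\supseteq\dots\supseteq G_{K-1}$ on $V$, where $G_0$ is complete.

Let $\{v,p\}$ be an edge of $G_{k-1}$. A *$k$-witness* for the ordered pair $(v,p)$ is a set $S$ of $k$ neighbors of $v$ in $G_{k-1}$ such that $p\notin S$ and $v$ ranks $p$ last in $S+p$. The pair is *$k$-robust* if, for every set $F$ of at most $s_k$ nodes, it has a $k$-witness disjoint from $F$. The graph $G_k$ consists of the edges $\{v,p\}$ of $G_{k-1}$ for which both $(v,p)$ and $(p,v)$ are $k$-robust.

**LEMMA 2.2.** *Each node $v$ has at most $k(2s_k+1)$ neighbors $p$ in $G_{k-1}$ for which $(v,p)$ is not $k$-robust.*

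*Proof.* For each such $p$, choose a set $H(p)$ of at most $s_k$ nodes that meets every $k$-witness for $(v,p)$. If there are more than $k(2s_k+1)$ such neighbors, Lemma 2.1 gives a set $Y$ of exactly $k+1$ of them with $(Y-p)\cap H(p)=\emptyset$ for all $p\in Y$. Some $p$ is last in $v$'s ranking of the menu $Y$. Then $Y-p$ is a $k$-witness for $(v,p)$ that misses $H(p)$, a contradiction. □

**LEMMA 2.3.** *If $n\ge2^{K+5}$, some node has at least $K$ neighbors in $G_{K-1}$.*

*Proof.* By Lemma 2.2, round $k$ deletes at most $nk(2s_k+1)$ edges. Since $\sum_{k\ge1}k(k+1)2^{-k}=8$, the average degree falls in total by at most
$$2\sum_{k=1}^{K-1}k(2s_k+1)\ \le\ 2^{K+2}\sum_{k=1}^{K-1}k(k+1)2^{-k}\ \le\ 2^{K+5}-4K(K+1).$$
The remaining average degree is at least $4K(K+1)-1\ge K$. □

Algorithm 1 grows the tree. Each node in the tree has a *level*, which is the number of children it will receive. Whenever a node $v$ receives a set $S$ of children, each $x\in S$ is given level $c_v(x,S)-1$. The levels of the children are thus $0,\dots,|S|-1$.

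**Algorithm 1** *Grow*

1. Choose a root with at least $K$ neighbors in $G_{K-1}$, and give it level $K$.
2. Make $K$ of these neighbors its children.
3. **for** $k=K-1$ down to $1$ **do**
4. &emsp; **for** each node $v$ of level $k$, with parent $p$, **do**
5. &emsp;&emsp; find a $k$-witness $S$ for $(v,p)$ disjoint from the current tree, and set $\mathrm{Ch}(v)=S$.

**LEMMA 2.4.** *If line 1 succeeds, then Algorithm 1 outputs a valid tree of width $K$ with $2^K$ nodes.*

*Proof.* A node of level $k$ is joined to its children by edges of $G_{k-1}$, and these children have levels at most $k-1$. So every non-root node of level $\ell$ is joined to its parent in $G_\ell$. In particular, the pair $(v,p)$ on line 4 is $k$-robust.

Each node of level above $k$ has exactly one child of level $k$, and all nodes of level $k$ arise in this way. By downward induction, there are $2^{K-k}$ nodes of level at least $k$. When iteration $k$ ends, the tree consists of these nodes and, for each of them, $k$ children of level below $k$. That makes $(k+1)2^{K-k}=s_k+1$ nodes. Hence the tree has at most $s_k$ nodes whenever line 5 is reached in iteration $k$, and the witness exists. The final tree has $2^K$ nodes.

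Let $(v,x)$ be an edge of the tree, with $x$ of level $\ell$. By the definition of levels, $c_v(x,\mathrm{Ch}(v))=\ell+1$. Also $c_x(v,\mathrm{Ch}(x)+v)=\ell+1$, because either $\ell=0$ or $\mathrm{Ch}(x)$ is an $\ell$-witness for $(x,v)$. So the preference constraint holds. □

*Proof of Theorem 2.1.* Existence follows from Lemmas 2.3 and 2.4.

For the running time, call a pair *certified* in round $k$ once we have found $s_k+1$ pairwise disjoint $k$-witnesses for it. A certified pair is $k$-robust, and its stored witnesses suffice for line 5. We now keep an edge in $G_k$ only if both of its ordered pairs are certified.

Fix $v$ and $k$. For each uncertified pair $(v,p)$, let $H(p)$ be the union of the witnesses found so far, so $|H(p)|\le ks_k$. While there are more than $k(2ks_k+1)$ uncertified pairs $(v,p)$, use Lemma 2.1 to find a free set $Y$ of $k+1$ of these nodes $p$, and rank it. The last node $p$ of $Y$ gains the witness $Y-p$, which is disjoint from its earlier ones. This happens at most $n(s_k+1)$ times, so the pruning takes polynomial time.

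Since $\sum_{k\ge1}k^2(k+1)2^{-k}=32$, the average degree now falls by at most
$$2\sum_{k=1}^{K-1}k(2ks_k+1)\le 2^{K+7}-4K^2(K+1).$$
So line 1 succeeds when $n\ge2^{K+7}$, and Lemma 2.4 applies as before. □

## 3 Trees for arbitrary costs

With arbitrary costs, a menu need not have a predictable last element, and an edge may have very different costs at its two ends. Wide valid trees nevertheless exist.

**THEOREM 3.1.** *Let $K\ge2$. Every cost system on $n>5K^3(2K)^{2K}$ nodes has a valid tree of width $K$.*

Corollary 5.1 will show that the factor 2 in the exponent is necessary.

The idea is to measure, for each depth $d$, how expensive each end of an edge can be made by a valid tree of depth $d$. Over $2K-1$ depths, one end is the cheaper one at least $K$ times. Each such depth lets that end take one more child.

A *$d$-tree* is a valid tree of depth at most $d$ in which every node has at most $K$ children. A single node is a $d$-tree for all $d\ge0$. A tree *avoids* $F$ if it has no node in $F$. Let
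$$N=K^{2K},\qquad t_d=(2K-d)N\quad(0\le d\le 2K-1).$$
Any tree of depth at most $2K-1$ with at most $K$ children per node has at most $N$ nodes.

For distinct nodes $u,x$ and $0\le d\le2K-2$, define
$$M_d(u,x)=\min_F\ \max_T\ c_u(x,\mathrm{Ch}_T(u)+x).$$
Here $F$ ranges over the subsets of $V-u$ with $x\in F$ and $|F|\le t_d$, and $T$ ranges over the $d$-trees rooted at $u$ that avoid $F$. Let $F_d(u,x)$ attain the minimum. The definition gives two properties.

**I** For every $F\subseteq V-u$ with $x\in F$ and $|F|\le t_d$, some $d$-tree rooted at $u$ avoids $F$ and has $c_u(x,\mathrm{Ch}(u)+x)\ge M_d(u,x)$.

**II** Every $d$-tree rooted at $u$ that avoids $F_d(u,x)$ has $c_u(x,\mathrm{Ch}(u)+x)\le M_d(u,x)$.

**LEMMA 3.1.** *There are a node $v$, a set $Y\subseteq V-v$ of size $K$, and a set $D\subseteq\{0,\dots,2K-2\}$ of size $K$, such that for all $x\in Y$ and $d\in D$,*
$$M_d(v,x)\le M_d(x,v)\qquad\text{and}\qquad (Y-x)\cap F_d(v,x)=\emptyset .$$

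*Proof.* Each edge of the complete graph can be written as $\{v,x\}$ so that $M_d(v,x)\le M_d(x,v)$ for at least $K$ of the $2K-1$ values of $d$. Label the edge with $v$ and a set $D$ of $K$ such values. There are at most $n2^{2K-1}$ labels, so some label $(v,D)$ is carried by at least $(n-1)/4^K\ge5K^3N$ edges.

Let $X$ be the set of their other ends, and put $H(x)=\bigcup_{d\in D}F_d(v,x)$. Then $|H(x)|\le Kt_0=2K^2N$. Since $4K^2N+1\le5K^2N$, Lemma 2.1 gives the set $Y$. □

Write $D=\{d_1<\dots<d_K\}$, and set $d_{K+1}=2K-1$.

**LEMMA 3.2.** *Let $S\subseteq Y$ have size $k$, and let $F$ be a set of at most $t_{d_{k+1}}$ nodes disjoint from $S+v$. Then some $d_{k+1}$-tree rooted at $v$ avoids $F$ and has $\mathrm{Ch}(v)=S$.*

*Proof.* We use induction on $k$. For $k=0$, take the single node $v$. Let $k\ge1$, and write $d=d_k$.

For $x\in S$, the set $F_d(v,x)$ has at most $t_d$ nodes and is disjoint from $S-x+v$. By induction, some $d$-tree rooted at $v$ avoids $F_d(v,x)$ and has $\mathrm{Ch}(v)=S-x$. Property II and Lemma 3.1 then give
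$$c_v(x,S)\le M_d(v,x)\le M_d(x,v).\tag{3.1}$$

Now begin a new tree with root $v$ and children $S$, and attach a subtree at each $x\in S$ in turn. Let $F'$ consist of $F$ and all nodes of the current tree other than $x$. Then $v\in F'$, $x\notin F'$, and $|F'|\le t_{d_{k+1}}+N\le t_d$. By Property I, some $d$-tree rooted at $x$ avoids $F'$ and has
$$c_x(v,\mathrm{Ch}(x)+v)\ge M_d(x,v).$$
Attach this tree at $x$. By (3.1), the edge $(v,x)$ satisfies the preference constraint. The constraints inside the subtree are unaffected by attaching it.

The final tree is valid, avoids $F$, and has depth at most $d+1\le d_{k+1}$. Each of its nodes has at most $K$ children. □

*Proof of Theorem 3.1.* Apply Lemma 3.2 with $S=Y$ and $F=\emptyset$. □

## 4 Lower bounds for coordination mechanisms

There are $m$ machines. Each job $j$ has an ID and a processing time $p_{ij}\in(0,\infty]$ on each machine $i$. Machine $i$ is *eligible* for $j$ if $p_{ij}$ is finite, and every job has an eligible machine. As in [10], IDs are arbitrary distinct labels. In *restricted assignment*, a job takes the same time on all of its eligible machines. In a *graph instance*, every job has exactly two eligible machines and takes unit time on both.

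A *local policy* for machine $i$ maps each set of jobs placed on $i$ to a schedule for those jobs. It may use $i$, $m$, and the IDs and full processing-time vectors of these jobs. It may also preempt, delay and randomize. A *local mechanism* consists of one local policy per machine.

An *ordering policy* deterministically runs its jobs one after another with no idle time. It satisfies *IIA* if the relative order of two jobs never depends on the other jobs present.

Each job chooses a machine so as to minimize its expected completion time, and *equilibrium* means pure Nash equilibrium. The *price of anarchy* is the supremum, over instances and their equilibria, of the expected maximum completion time divided by the optimal makespan $\mathrm{OPT}$.

**THEOREM 4.1.** *Every set of local ordering policies, with or without IIA, has price of anarchy at least $\lfloor\log_2m\rfloor-5$.*

**THEOREM 4.2.** *Every local mechanism has price of anarchy at least $(\frac12-o(1))\ln m/\ln\ln m$, where the $o(1)$ term depends only on $m$.*

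In both cases the proof exhibits an equilibrium of a graph instance with $\mathrm{OPT}=1$. The bounds therefore also hold for policies that are told $\mathrm{OPT}$.

*Proof of Theorems 4.1 and 4.2.* Let $V$ be the set of machines. For each pair $\{u,v\}$, create a unit job $j_{uv}=j_{vu}$ with its own ID, eligible exactly on $u$ and $v$. Let $c_v(x,S)$ be the expected completion time of $j_{vx}$ when machine $v$ holds exactly the jobs $\{j_{vy}:y\in S\}$. By locality this is a well-defined cost system. For ordering policies it is a ranking system.

Given a valid tree of width $K\ge1$, form the instance consisting of the jobs of its edges. Placing every job on the head of its edge puts at most one job on each machine, so $\mathrm{OPT}=1$.

Now place every job on the tail of its edge. The job of edge $(v,x)$ has cost $c_v(x,\mathrm{Ch}(v))$. Its only other eligible machine is $x$, where it would have cost $c_x(v,\mathrm{Ch}(x)+v)$. So this assignment is an equilibrium. The root holds $K$ unit jobs, and one of them finishes at time at least $K$ in every outcome.

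For ordering policies and $m\ge64$, Theorem 2.1 supplies such a tree with $K=\lfloor\log_2m\rfloor-5$. For $m<64$ the claimed bound is trivial. For general mechanisms, Theorem 3.1 supplies one for the largest $K$ with $5K^3(2K)^{2K}<m$, which is $(\frac12+o(1))\ln m/\ln\ln m$. □

## 5 Upper bounds for coordination mechanisms

For restricted assignment, Theorem 4.1 already matches the bound $\lceil\log_2m\rceil+1$ of [6] up to an additive constant. We now turn to unrelated machines, and then to Theorem 4.2.

Let $p_j=\min_ip_{ij}$. The next two mechanisms give job $j$ a *priority* $\rho_{ij}$ on each eligible machine $i$, and priority $0$ elsewhere. Each machine runs its jobs by decreasing priority, breaking ties by ID. These are local ordering policies satisfying IIA.

**THEOREM 5.1.** *Given a number $\Lambda$, use the priorities*
$$\rho_{ij}=\frac{1-2^{-p_j/\Lambda}}{1-2^{-p_{ij}/\Lambda}}.$$
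*On every instance with $\mathrm{OPT}\le\Lambda$, every equilibrium has makespan at most $(\log_2m+5)\Lambda$.*

**THEOREM 5.2.** *Let $\lambda=0.5671\ldots$ be the solution of $\lambda=e^{-\lambda}$. Under the inefficiency-based policy $\rho_{ij}=p_j/p_{ij}$ of [5], every equilibrium has makespan at most*
$$\Big(\frac{\ln(2m)}{\lambda}+2\Big)\mathrm{OPT}\ \le\ (1.223\log_2m+4)\,\mathrm{OPT}.$$

The two proofs start in the same way. Scale so that $\Lambda=1$ in the first theorem and $\mathrm{OPT}=1$ in the second. Then $p_j\le1$ and $\sum_jp_j\le m$. In both mechanisms $\rho_{ij}\le1$, with equality exactly when $p_{ij}=p_j$.

Fix an equilibrium. Ineligible jobs are run last, so each job can secure a finite completion time and is therefore on an eligible machine. Let job $j$ run from time $B_j$ to time $C_j$. Let $\rho_i(t)$ be the priority of the job running on machine $i$ at time $t$, or $0$ if there is none, and let $P(t)=\sum_i\rho_i(t)$. Fix also an optimal schedule, and let $x_j$ and $\rho_j^*$ be the processing time and priority of $j$ on its machine there.

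**LEMMA 5.1.** *If $i$ is eligible for $j$, then $\rho_i(t)\ge\rho_{ij}$ for $0\le t<C_j-p_{ij}$. Moreover, for all $t\ge0$,*
$$P(t)\ \ge\sum_{j:\,C_j-x_j>t}x_j\rho_j^*.\tag{5.1}$$

*Proof.* In equilibrium, the jobs on $i$ that precede $j$, or would precede it if it moved to $i$, have total length at least $C_j-p_{ij}$. They run first and have priority at least $\rho_{ij}$. This proves the first claim.

Now consider the jobs that the optimal schedule puts on $i$ and that satisfy $C_j-x_j>t$. Each has $\rho_j^*\le\rho_i(t)$, and their values $x_j$ sum to at most 1. So their terms in (5.1) sum to at most $\rho_i(t)$. Summing over $i$ proves (5.1). □

*Proof of Theorem 5.1.* Let $w_j=1-2^{-p_j}$, so that $p_j/2\le w_j\le p_j$. Since $2^x-1\le x$ on $[0,1]$,
$$x_j\rho_j^*=w_j\,2^{x_j}\,\frac{x_j}{2^{x_j}-1}\ \ge\ w_j2^{x_j}.$$
Fix $t\ge0$, and put $\tau_j=\min(t,C_j)$. We estimate the integral $Q=\int_0^tP(s)\,2^s\ln2\,ds$ in two ways.

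By (5.1),
$$Q\ \ge\ \sum_jw_j2^{x_j}\big(2^{\min(t,\,C_j-x_j)}-1\big)\ \ge\ \sum_jw_j\,(2^{\tau_j}-2).$$
On the other hand, job $j$ runs in the equilibrium with priority $w_j/(1-2^{B_j-C_j})$. Therefore
$$Q=\sum_{j:\,B_j<t}w_j\,2^{\tau_j}\,\frac{1-2^{B_j-\tau_j}}{1-2^{B_j-C_j}}\ \le\sum_{j:\,B_j<t}w_j2^{\tau_j}.$$
Jobs with $B_j\ge t$ have $\tau_j=t$, so comparing the two estimates gives
$$2^t\sum_{j:\,B_j\ge t}w_j\ \le\ 2\sum_jw_j\ \le\ 2m .$$
Take $t=\log_2m+1$. Then $\sum_{j:B_j\ge t}p_j\le2$.

Consider any job $j$ and a machine $i$ with $p_{ij}=p_j$. By Lemma 5.1, machine $i$ runs only jobs of priority 1 until time $C_j-p_j$. Each such job $j'$ has length $p_{j'}\le1$. Those that start before $t$ finish by $t+1$, and the others have total length at most 2. Hence $C_j\le t+3+p_j\le\log_2m+5$. □

*Proof of Theorem 5.2.* Here $x_j\rho_j^*=p_j$. Let $R(t)=\int_t^\infty P(s)\,ds$. This function is continuous, piecewise linear and non-increasing. Job $j$ contributes exactly $p_j$ to $R(0)$, so $R(0)\le m$. Since $x_j\le1$, inequality (5.1) gives, at all but finitely many $t$,
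$$-R'(t)=P(t)\ \ge\sum_{j:\,C_j>t+1}p_j\ \ge\ R(t+1).$$
Define
$$\Phi(t)=e^{\lambda t}R(t)+\int_t^{t+1}e^{\lambda(s-1)}R(s)\,ds .$$
Because $\lambda=e^{-\lambda}$, we have $\Phi'(t)=e^{\lambda t}\big(R'(t)+R(t+1)\big)\le0$. Thus $e^{\lambda t}R(t)\le\Phi(0)\le2m$, and $R(t)\le1$ at $t=\ln(2m)/\lambda$.

For any job $j$, Lemma 5.1 applied to a machine with $p_{ij}=p_j$ shows that $P(s)\ge1$ for $s<C_j-p_j$. Hence $C_j-p_j-t\le R(t)\le1$, and $C_j\le t+2$. □

Finally, we show that the constant $\frac12$ in Theorem 4.2 is exact on graph instances.

**THEOREM 5.3.** *For graph instances there is a deterministic local mechanism, using delays but not IDs, under which equilibria always exist and the price of anarchy is at most $(\frac12+o(1))\ln m/\ln\ln m$.*

For comparison, the Makespan policy has $c_v(x,S)=|S|$. Consider the tree of width $K$ in which every child of a node with $k$ children has $k-1$ children. It is valid for these costs and has at most $e\,K!$ nodes. So that policy has price of anarchy at least $(1-o(1))\ln m/\ln\ln m$ on graph instances.

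Number the machines, and fix an integer $b\ge2$. A job on machine $v$ is *upward* if its other eligible machine is larger than $v$, and *downward* otherwise. A machine is *saturated* if it holds at least $b$ upward jobs. A machine holding $k$ jobs processes them by time $k$ and, as in [7], delays their completion to the following times:

- $k+\frac13$ for upward jobs;
- $k$ for downward jobs, if the machine is saturated;
- $k+\frac23$ for downward jobs, if it is not.

Let $k_v$ be the number of jobs on $v$.

**LEMMA 5.2.** *Every sequence of improving moves is finite.*

*Proof.* An improving move from a machine with $k$ jobs goes to a machine with at most $k-1$ jobs. If the new machine had at most $k-2$ jobs, then $\sum_vk_v^2$ decreases. Otherwise this sum is unchanged.

Call a job with eligible machines $u<v$ *misplaced* if it is on $u$ and $v$ is saturated, or if it is on $v$ and $v$ is not saturated. Let $z_v$ be the number of misplaced jobs whose larger machine is $v$.

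In an improving move that preserves the sum, the job compares $k+\frac13$ on $u$ with $k$ or $k+\frac23$ on $v$. Its location does not affect the saturation of $v$. So it is misplaced before the move and not after. Only the saturation of $u$ can change, and this affects only $z_u$. Hence the vector $(\sum_vk_v^2,\,z_m,\dots,z_1)$ decreases lexicographically with every improving move. □

**LEMMA 5.3.** *If $\mathrm{OPT}=1$ and the maximum load in some equilibrium is $K\ge2b$, then $m\ge b^{2K-4b}$.*

*Proof.* Let the *rank* $r(v)$ be $2k_v$ if $v$ is saturated, and $2k_v+1$ otherwise. We claim that if $k_v\ge2b$, then at least $b$ jobs on $v$ have their other machine $x$ at rank $r(x)\ge r(v)-1$.

If $v$ is saturated, it has at least $b$ upward jobs, each of cost $k_v+\frac13$. On $x$ such a job would cost $k_x+1$ if $x$ is saturated, and $k_x+\frac53$ otherwise. So either $k_x\ge k_v$, or $k_x=k_v-1$ and $x$ is not saturated. In both cases $r(x)\ge2k_v-1$.

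If $v$ is not saturated, it has more than $k_v-b\ge b$ downward jobs, each of cost $k_v+\frac23$. On $x$ such a job would cost $k_x+\frac43$. So $k_x\ge k_v$ and $r(x)\ge2k_v$. This proves the claim.

Let $n_r$ be the number of machines of rank at least $r$. For $r\ge4b$, the claim gives at least $bn_r$ jobs whose two eligible machines both have rank at least $r-1$. Since $\mathrm{OPT}=1$, we get $bn_r\le n_{r-1}$. The lemma follows from $n_{2K}\ge1$. □

*Proof of Theorem 5.3.* Equilibria exist by Lemma 5.2. For large $m$, take $b=\lceil\ln m/(\ln\ln m)^2\rceil$. Let $K$ be the maximum load in an equilibrium, so that all jobs finish by time $K+1$. If $\mathrm{OPT}=1$, Lemma 5.3 gives
$$K\le2b+\frac{\ln m}{2\ln b}=\Big(\frac12+o(1)\Big)\frac{\ln m}{\ln\ln m}.$$

Now let $\mathrm{OPT}=L\ge2$, and let $m_k$ be the number of machines with load at least $k$. In equilibrium, a job on such a machine has load at least $k-1$ on its other machine. Counting these jobs gives $km_k\le Lm_{k-1}$.

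Put $\alpha=K/L$. We may assume $\alpha\ge e$, and then
$$m\ \ge\ K!/L^K\ \ge\ (\alpha/e)^K\ \ge\ (\alpha/e)^{2\alpha}.$$
So $\alpha\le(\frac12+o(1))\ln m/\ln\ln m$, and the ratio to the optimum is at most $\alpha+1$. □

**COROLLARY 5.1.** *The least $n$ for which every cost system on $n$ nodes has a valid tree of width $K$ is $K^{(2+o(1))K}$.*

*Proof.* The upper bound is Theorem 3.1. For the lower bound, take the cost system of the mechanism above with $b=\lceil K/\ln K\rceil$ and $K$ large. As in Section 4, a valid tree of width $K$ gives an equilibrium with $\mathrm{OPT}=1$ and maximum load at least $K$. By Lemma 5.3, $n\ge b^{2K-4b}=K^{(2-o(1))K}$. □
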